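# In Rigid Environments, Generalized Graph Drawing Is the Only Single-Transition Loss for the Laplacian Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. (2021) showed that a graph drawing objective with decreasing coefficients recovers the ordered Laplacian eigenvectors. We prove a converse. Consider symmetric Markov chains on at least $d+3$ uniformly sampled states, with simple first $d$ nontrivial eigenvalues. Take any loss, averaged over single transitions, whose minimizers in all these chains depend only on the first $d$ eigenpairs. At every parameter that is optimal for one of the chains, the expected loss is a generalized graph drawing objective, plus a term independent of the parameter and a term independent of the chain. No continuity, convexity or symmetry of the loss is assumed. The conclusion also holds locally, around almost every environment, for a loss designed for one known sparse transition graph, provided the graph is generically globally rigid in $\mathbb R^{d+1}$.

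Among losses of this kind that work in all the chains, none can keep its condition number within a factor less than $d$ of the best one for each environment. The default coefficients of Wang et al. attain the factor $d$. On connected open sets of directed chains, the corresponding losses for right eigenpairs are all trivial.

## 1. Introduction

The Laplacian representation describes the states of a reinforcement learning (RL) environment by the smallest eigenvectors of its graph Laplacian. It is used for value approximation (Mahadevan, 2005), option discovery (Machado et al., 2017), reward shaping (Wu et al., 2019) and planning (Shehmar et al., 2026). In large environments it has to be learned from sampled transitions.

Much of the work on this representation has therefore been a search for the right loss. The graph drawing objective of Wu et al. (2019) finds the span of the eigenvectors. Wang et al. (2021) separate the individual eigenvectors by giving its terms decreasing coefficients. Gomez et al. (2024) found the resulting training objective hard to tune, and replaced loss minimization by a max-min scheme with stop-gradients. Wang et al. (2022) raised the further problem of finding an objective for directed graphs. These works leave open whether a different and better loss exists.

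We settle this question for *spectral losses*: averages over single transitions whose minimizers depend only on the first $d$ eigenpairs. The parameter set and the formula of the loss are arbitrary. We assume that these eigenvalues are simple and that there are at least $d+3$ states, sampled uniformly.

Our main theorem says that, for symmetric chains, a spectral loss coincides with generalized graph drawing at its minimizers. Its one essential freedom is to let the coefficients depend on the eigenvalues. The loss need only be spectral near one environment whose spectral drawing satisfies a rigidity condition. This condition always holds when all transitions are allowed. It holds for almost every environment on a graph that is generically globally rigid in $\mathbb R^{d+1}$. Such graphs can be arbitrarily large while their degree is bounded in terms of $d$.

The classification also limits tuning. A loss that is spectral for all symmetric chains can adapt its coefficients to the eigenvalues, but in the worst case its condition number is still $d$ times that of the best coefficients. The default choice of Wang et al. (2021) matches this bound. For directed chains with all transitions allowed, the same method shows that the minimizers of a spectral loss carry no information.

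Sec. 2 gives the definitions and Sec. 3 states the classification. Sec. 4 derives its consequences and examines its assumptions. Sec. 5 discusses related works and Sec. 6 concludes. Full proofs are in the Appendix.

## 2. Background

### 2.1 Laplacian Representation in RL

Let $G=(\mathcal S,E)$ be a connected graph on $n+1$ states, and let $V=\mathbf 1^\perp\subset\mathbb R^{\mathcal S}$. For $w\in\mathbb R^E$ put
$$L(w)=\sum_{\{s,s'\}\in E}w_{ss'}(\delta_s-\delta_{s'})(\delta_s-\delta_{s'})^\top .$$
We regard these matrices as operators on $V$. They form a linear subspace $\mathcal L$ of the symmetric operators $\mathrm{Sym}(V)$, which carry the trace inner product.

An *environment on $G$* is a matrix $L=L(w)$ with positive weights whose sum at each state is less than 1. Its transition matrix is $P=I-L$. Environments form an open convex subset of $\mathcal L$.

The eigenvalues of $L$ on $V$ are $\lambda_1\le\dots\le\lambda_n$, with orthonormal eigenvectors $e_1,\dots,e_n$. Thus the constant eigenvector is not counted. Eigenvectors are always compared up to sign. The Laplacian representation of $s$ is $(e_1[s],\dots,e_d[s])$. **Throughout, $1\le d\le n-2$.**

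### 2.2 Approximating Laplacian Representation

A transition is sampled by drawing $s$ uniformly and $s'\sim P(s,\cdot)$. A *loss* is any real function $\ell(\theta;s,s')$, with $\theta$ in any set $\Theta$. Its expectation is affine in the environment:
$$J(\theta,L)=\mathbb E\,\ell(\theta;s,s')=\langle M(\theta),L\rangle+\psi(\theta),\qquad M(\theta)\in\mathcal L. \tag{1}$$
Only the form (1) will be used. It also covers losses that involve further independent uniform states, as orthonormality penalties and negative samples do. A *minimizer for $L$* is a parameter that minimizes $J(\cdot,L)$.

Since $u^\top Lu=\frac{n+1}{2}\mathbb E(u[s]-u[s'])^2$, one example is the generalized graph drawing objective
$$\sum_{i=1}^d c_i\,u_i^\top Lu_i,\qquad u_1,\dots,u_d\in V\text{ orthonormal}. \tag{2}$$
If $c_1>\dots>c_d>0$ and $\lambda_1<\dots<\lambda_{d+1}$, its minimizers are exactly $(\pm e_1,\dots,\pm e_d)$.

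**Definition 1.** A loss is *$d$-spectral* on a set $\Omega$ of environments if any two members of $\Omega$ with the same first $d$ eigenpairs have a common minimizer. In particular, every member has a minimizer.

### 2.3 Rigid Drawings

A basis of a $k$-dimensional subspace $W\subset V$ draws $G$ in $\mathbb R^k$. Call $W$ *braced* if:

- **(B1)** every element of $\mathrm{Sym}(V)$ agrees on $W$ with some element of $\mathcal L$;
- **(B2)** some element of $\mathcal L$ has kernel exactly $W$.

In the language of bar frameworks, (B1) says that the drawing is infinitesimally rigid, and (B2) that it has an equilibrium stress of maximal rank.

**Definition 2.** An environment is *$d$-rigid* if $\lambda_1<\dots<\lambda_{d+1}$ and $e_1,\dots,e_d$ lie in a braced subspace of dimension $d+1$.

If $G$ is complete, then $\mathcal L=\mathrm{Sym}(V)$ and every subspace is braced. We write $\Omega_d$ for the environments on the complete graph with $\lambda_1<\dots<\lambda_{d+1}$. All of them are $d$-rigid. The set $\Omega_d$ is open, and it is connected because symmetric matrices with a repeated eigenvalue have codimension two. Sparse graphs are treated in Sec. 4.4.

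## 3. Main Result

Definition 1 places no restriction on how a loss is written. Nevertheless it forces the form (2).

**Theorem 1.** *Let $\Omega$ be a connected open set of $d$-rigid environments on $G$, and let a loss be $d$-spectral on $\Omega$. There is a single $A\in\mathcal L$ with the following property. If $\theta$ is a minimizer for $L\in\Omega$, and $e_1,\dots,e_d$ are the first eigenvectors of $L$, then*
$$J(\theta,L')=\sum_{i=1}^d c_i\,e_i^\top L'e_i+\langle A,L'\rangle+\psi(\theta)\qquad\text{for all }L'\in\mathcal L, \tag{3}$$
*where $c_1\ge\dots\ge c_d\ge0$ may depend on $\theta$ and $L$. Moreover:*

*(a) Each point of $\Omega$ has a neighborhood on whose minimizers $\psi(\theta)$ is a function of $c$ alone.*

*(b) If members of $\Omega$ with a common minimizer always have the same first $d$ eigenvectors, then $c_1>\dots>c_d>0$.*

*(c) If any two members of $\Omega$ with the same first $d$ eigenvectors have a common minimizer, then $c$ and $\psi(\theta)$ are constant. If it suffices that these eigenvectors have the same span, then also $c_1=\dots=c_d$.*

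*Proof sketch.* The full proof is in Appendix A. The optimal value $F(L)=\min_\theta J(\theta,L)$ is concave. Adding a small equilibrium stress of the spectral drawing to $L$ preserves the first $d$ eigenpairs, so it preserves $\nabla F$. This is an overdetermined linear differential system for $F$, which we read in the sense of distributions. Rigidity supplies enough stresses to solve it: locally, $F(L)=\langle A,L\rangle+f(\lambda_1,\dots,\lambda_d)$. Every minimizer gives a supporting hyperplane of $F$, and these hyperplanes have the form (3).

When the parameter is itself an orthonormal frame, the whole expected loss is determined.

**Corollary 1.** *Let $\Theta$ be the set of orthonormal $d$-frames in $V$. A loss has minimizers exactly $(\pm e_1,\dots,\pm e_d)$ for every $L\in\Omega_d$ if and only if its expectation is (2), with constants $c_1>\dots>c_d>0$, plus a term independent of the frame.*

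*Proof.* Every symmetric operator near the identity of $V$ is an environment on the complete graph. So every frame is a minimizer for some $L\in\Omega_d$, and Theorem 1(b,c) gives necessity. Sufficiency is the property of (2) recalled in Sec. 2.2. ∎

**The family of all spectral losses.** By (3) and part (a), a spectral loss is locally a reparametrization, on its minimizers and up to $\langle A,L\rangle$, of
$$\min_{u_1,\dots,u_d,\;c}\ \sum_{i=1}^d c_i\,u_i^\top Lu_i+g(c). \tag{4}$$
Here the frame is orthonormal and $c$ ranges over some set of nonincreasing nonnegative vectors. Conversely, (4) is $d$-spectral whenever its minimum is attained, because minimizing over the frame leaves $\sum_i c_i\lambda_i+g(c)$.

Penalized objectives use exactly this freedom. Take the nested penalty of Wang et al. (2021) with weight $b>\lambda_d/2$:
$$\sum_{k=1}^d\Big(\operatorname{tr}U_k^\top LU_k+b\,\|U_k^\top U_k-I\|_F^2\Big),\qquad U_k=(u_1,\dots,u_k).$$
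Up to terms independent of $U_k$, the $k$-th summand is $b\|U_kU_k^\top-(I-L/2b)\|_F^2$. Hence $u_i=(1-\lambda_i/2b)^{1/2}e_i$ is a minimizer, and its coefficients in (3) are $c_i=(d-i+1)(1-\lambda_i/2b)$.

## 4. Consequences and Analysis

### 4.1 Choice of Coefficients

Since (4) learns its own coefficients, one might hope that it can adapt them to the eigengaps. We show that this gives no gain in the worst case, even if the loss may use $D\ge d$ eigenpairs.

Let $G$ be complete, let $d\le D\le n-2$, and let the loss be $D$-spectral on $\Omega_D$. Let $\theta$ be a minimizer for an environment $L$ with simple spectrum. Rotate $L$ by a small angle $t$ in the plane of $e_i,e_j$. By Eqn. (12) in Appendix A, the excess loss of $\theta$ in the rotated environment is $h_{ij}\sin^2t$, where
$$h_{ij}=(c_i-c_j)(\lambda_j-\lambda_i),\qquad c_j=0\text{ for }j>D.$$
The *condition number* $\kappa$ for the first $d$ eigenvectors is $\max h_{ij}/\min h_{ij}$, taken over $i\le d$ and $i<j\le n$. It is infinite if the minimum is zero. For (2), this is the condition number of the Hessian in rotation angles.

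Write $\gamma_i=\lambda_{i+1}-\lambda_i$ and $\Delta_i=c_i-c_{i+1}$. Since $c_1\ge\sum_{i\le d}\Delta_i$,
$$\kappa=\frac{c_1(\lambda_n-\lambda_1)}{\min_{i\le d}\Delta_i\gamma_i}\ \ge\ \kappa^*(L):=(\lambda_n-\lambda_1)\sum_{i=1}^d\frac1{\gamma_i}. \tag{5}$$
Objective (2) attains $\kappa^*$ when $\Delta_i=1/\gamma_i$ (see Siegel, 2021), but this choice requires the spectrum in advance.

**Theorem 2.** *Let $d\le D\le n-2$, and let a loss be $D$-spectral on $\Omega_D$. For every $\varepsilon>0$ there is an environment with simple spectrum in which every minimizer has $\kappa\ge(d-\varepsilon)\kappa^*$.*

*Objective (2) with $c_i=d-i+1$ has $\kappa\le d\kappa^*$ in every environment with simple spectrum. Among fixed coefficient vectors in (2), only positive multiples of this one have that property.*

The proof is in Appendix B. The theorem concerns the curvature of the loss. It does not restrict preconditioned or stop-gradient updates.

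### 4.2 Directed Environments

Here an environment is $L=I-P$ for any positive row-stochastic matrix $P$ on $\mathcal S$. Transitions are sampled as before, so the expected loss is still affine in $L$.

**Theorem 3.** *Let $\Omega$ be a connected open set of directed environments. Choose $d$ nonzero simple eigenvalues of $L$, closed under conjugation and varying continuously over $\Omega$. Suppose that any two members of $\Omega$ with the same chosen eigenvalues and right eigenvectors have a common minimizer. Then all members of $\Omega$ have the same minimizers.*

The proof is in Appendix C. Within the class of spectral losses, this answers the question of Wang et al. (2022) negatively for the eigenvectors of $I-P$.

### 4.3 Approximate Minimizers

The classification is stable under small errors. Let $F(L)=\inf_\theta J(\theta,L)$, and call $\theta$ an *$\varepsilon$-minimizer* for $L$ if $J(\theta,L)\le F(L)+\varepsilon$. Let $\pi:\mathrm{Sym}(V)\to\mathcal L$ be the orthogonal projection.

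**Corollary 2.** *Let $\Omega$ be as in Theorem 1, let $K\subset\Omega$ be compact, and let $\eta>0$. There is $\varepsilon>0$ with the following property. Suppose a loss has $|F|\le1$ on $\Omega$, and any two members of $\Omega$ with the same first $d$ eigenpairs have a common $\varepsilon$-minimizer. Then there is $A\in\mathcal L$ such that every $\varepsilon$-minimizer $\theta$ for any $L\in K$ satisfies*
$$\Big\|M(\theta)-A-\pi\Big(\sum_{i=1}^d c_ie_ie_i^\top\Big)\Big\|\le\eta\quad\text{for some }c_1\ge\dots\ge c_d\ge0 .$$

The proof, in Appendix D, is by compactness and gives no explicit $\varepsilon$.

### 4.4 Verification of Assumptions

A graph is *generically globally rigid in $\mathbb R^k$* if a generic drawing of it in $\mathbb R^k$ is determined, up to isometry, by its edge lengths. Spectral drawings are special drawings, so this property does not immediately say anything about them. Appendix E shows that it does apply to almost all of them.

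**Theorem 4.** *If $G$ has at least $d+3$ vertices and is generically globally rigid in $\mathbb R^{d+1}$, then the $d$-rigid environments form an open subset of full measure among the environments on $G$.*

Theorem 1 then applies on each connected component of this subset, with $A$ possibly depending on the component. Two families of graphs qualify.

- **Highly connected graphs.** Every $(d+1)(d+2)$-connected graph qualifies (Villányi, 2025).
- **Mazes with steps of bounded length.** Take any connected maze with at least $d+3$ cells, and join cells at maze distance at most $d+2$. Order the cells so that every initial segment is connected. The first $d+3$ cells form a clique, and every later cell has at least $d+2$ earlier neighbors. So a generic drawing in $\mathbb R^{d+1}$ is determined cell by cell.

The assumptions cannot simply be dropped.

- **Rigidity.** On a path, $e_1$ is strictly monotone, and summing $Le_1=\lambda_1e_1$ over one side of an edge recovers its weight. Every loss that attains its minima is then $1$-spectral. Our results also do not cover a loss designed only for one known nearest-neighbor grid.
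- **At least $d+3$ states.** For three states and $d=1$, the vector $e_1$ determines the direction of the traceless part $L^\circ$ of $L$. Minimizing $\langle\theta,L^\circ\rangle$ over any planar convex body is a $1$-spectral loss.
- **Single transitions.** With two independent transitions one can add $\sum_i\big(\|Lu_i\|^2-(u_i^\top Lu_i)^2\big)$ to (2) without changing its minimizers.

## 5. Related Works

The sufficiency of weighted traces goes back to Fan (1949). It appears in the ensemble principle of Gross et al. (1988) and the sorting flow of Brockett (1991), and Wang et al. (2021) brought it to RL. Other constructions include the spectral contrastive loss (HaoChen et al., 2021), nested low-rank approximation (Ryu et al., 2024) and the framework of Varıcı et al. (2025). These works construct objectives, whereas Theorem 1 identifies all objectives of a given kind. The methods of Gemp et al. (2021) and Gomez et al. (2024) do not minimize a loss of the form (1).

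The closest work is in property elicitation, which asks which losses have a prescribed minimizer (Savage, 1971). Frongillo (2022) characterizes the scores that elicit a whole density matrix, and shows that weighted traces elicit its extreme eigenvectors. We know of no earlier proof that weighted traces are necessary. Lewis (1996) describes convex functions of eigenvalues under an assumption of unitary invariance. In Theorem 1 the corresponding invariance is a conclusion.

Our proofs borrow three ideas. Differentiating the optimality condition and using the symmetry of second derivatives is Osband's principle (Osband, 1985; Fissler and Ziegel, 2016). The moving-frame calculation follows Cartan's method, as used by Griffiths and Harris (1979). The link between global rigidity and stress kernels is due to Connelly (2005) and Gortler et al. (2010).

## 6. Conclusion

On connected open sets of rigid environments, every single-transition loss whose minimizers depend only on the first $d$ eigenpairs is generalized graph drawing at those minimizers. When all transitions are allowed, linearly decreasing coefficients give the best possible worst-case ratio $\kappa/\kappa^*$ in this class, and the class has no nontrivial directed counterpart. An essentially different method must use several transitions at once, learn more than the eigenpairs, exploit a restricted family of environments, or go beyond loss minimization. The exact class of graphs on which uniqueness holds remains open.

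## A. Proof of Theorem 1

We begin with two lemmas. The first says that being braced is an algebraically open condition.

**Lemma 1.** *Let $Y_0\in V^k$ be a basis of a braced subspace. There is a real polynomial $p$ on $V^k$ with $p(Y_0)\ne0$ such that every $Y$ with $p(Y)\ne0$ is a basis of a braced subspace.*

*Proof.* For independent $Y$, the map $X\mapsto XY$ sends $\mathrm{Sym}(V)$ onto $\{B\in V^k:Y^\top B\text{ is symmetric}\}$. Its rank is therefore $r=nk-k(k-1)/2$, and for all other $Y$ its rank is at most $r$. Condition (B1) says that its restriction to $\mathcal L$ has rank $r$. Choose an $r\times r$ minor $p_1(Y)$ of this restriction with $p_1(Y_0)\ne0$.

Let $Z_0$ witness (B2). Cramer's rule gives a polynomial map $Y\mapsto Z(Y)\in\mathcal L$ with $Z(Y_0)=p_1(Y_0)Z_0$ and with $Z(Y)Y=0$ wherever $p_1(Y)\ne0$. Choose a minor $p_2(Y)$ of $Z(Y)$, of order $n-k$, with $p_2(Y_0)\ne0$. Then $p=p_1p_2\det(Y^\top Y)$ has the required property. ∎

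In the rest of this section, $i,j$ range over $1,\dots,d$, and $a,b$ range over the $n-d\ge2$ values $d+1,\dots,n$.

**Lemma 2.** *Let $\omega_{ai}$ be linearly independent covectors on a finite-dimensional space.*

*(i) If covectors $\beta_i$ satisfy $\sum_i\omega_{ai}\wedge\beta_i=0$ for every $a$, then all $\beta_i$ vanish.*

*(ii) Let $\mathcal K$ be a set of symmetric matrices $(Z_{ab})$. Suppose that for each $q$ in a nonempty open subset of $\mathbb R^{n-d}$, some $Z\in\mathcal K$ has kernel $\mathbb Rq$. Then covectors $\alpha_{ai}$ satisfy*
$$\sum_{i,a,b}Z_{ab}\,\omega_{ai}\wedge\alpha_{bi}=0\quad\text{for all }Z\in\mathcal K \tag{6}$$
*if and only if $\alpha_{ai}=\sum_jC_{ij}\omega_{aj}$ for a symmetric matrix $C$.*

*Proof.* Complete the $\omega_{ai}$ to a basis.

(i) Fix $a$. If $\beta_i$ had a component along a basis covector $\xi$ other than $\omega_{a1},\dots,\omega_{ad}$, the term $\omega_{ai}\wedge\xi$ could not cancel. So $\beta_i\in\mathrm{span}(\omega_{a1},\dots,\omega_{ad})$. For two different values of $a$, these spans meet only in zero.

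(ii) Collect the covectors into columns $\omega_i=(\omega_{ai})_a$ and $\alpha_i=(\alpha_{ai})_a$. Write $\alpha_i=\sum_jH_{ij}\omega_j+\xi_i$, where the $H_{ij}$ are square matrices and $\xi_i$ involves only the added basis covectors. Comparing coefficients, (6) becomes
$$Z\xi_i=0,\qquad ZH_{ij}=H_{ji}^\top Z\qquad\text{for all }Z\in\mathcal K .$$
Two nonparallel choices of $q$ give $\xi_i=0$. If $\ker Z=\mathbb Rq$, the second equation gives $ZH_{ij}q=0$, so $q$ is an eigenvector of $H_{ij}$. A matrix with an open set of eigenvectors is scalar, so $H_{ij}=C_{ij}I$. Some $Z$ is nonzero, so $C_{ij}=C_{ji}$. The converse is immediate from the same equations. ∎

The loss need not be smooth, so we use differential forms whose coefficients are distributions. The identity $\mathrm d\mathrm d=0$ and the product rule with smooth factors remain valid. We never multiply two distributions.

Pointwise linear algebra transfers to this setting as follows. Suppose a smooth matrix function $B$ has constant rank and a vector $x$ of distributions satisfies $Bx=0$. The pseudoinverse $B^+$ is smooth and $x=(I-B^+B)x$. So $x$ is locally a combination, with distribution coefficients, of a smooth basis of $\ker B$. Both systems in Lemma 2 have kernels of constant dimension, so the lemma applies when $\alpha$ and $\beta$ have distribution coefficients.

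*Proof of Theorem 1.* The function $F=\inf_\theta J(\theta,\cdot)$ is concave and finite on $\Omega$. It is therefore locally Lipschitz and differentiable almost everywhere. Steps 1–4 take place in a small neighborhood of an arbitrary point of $\Omega$.

**Step 1: Coordinates.** Choose a smooth orthonormal basis $e_1(L),\dots,e_n(L)$ of $V$ whose first $d$ members are the first eigenvectors. The other members need not be eigenvectors. Put $U=(e_1,\dots,e_d)$, $\lambda=(\lambda_1,\dots,\lambda_d)$ and $\omega_{rs}=e_r^\top\mathrm de_s=-\omega_{sr}$.

Differentiating $Le_i=\lambda_ie_i$ gives
$$e_j^\top\mathrm dL\,e_i=\delta_{ij}\,\mathrm d\lambda_i+(\lambda_i-\lambda_j)\,\omega_{ji},\qquad e_a^\top\mathrm dL\,e_i=\sum_b(\lambda_i\delta_{ab}-e_a^\top Le_b)\,\omega_{bi}. \tag{7}$$
The matrix in the second formula is invertible because $\lambda_i<\lambda_{d+1}$. Property (B1) passes to subspaces, so it holds for the span of $U$. Hence the left sides of (7), with $i\le j$ in the first formula, are linearly independent. It follows that the forms
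$$\mathrm d\lambda_i,\qquad\omega_{ji}\ (i<j),\qquad\omega_{ai} \tag{8}$$
are linearly independent at every point. Thus $\sigma:L\mapsto(\lambda,U)$ is a submersion into the product of $\mathbb R^d$ and the manifold of orthonormal frames. The kernel of its derivative is the smooth bundle of stresses
$$\mathcal K=\{Z\in\mathcal L:ZU=0\}.$$

By $d$-rigidity and Lemma 1, the span of $(U,q)$ is braced for a nonempty open set of vectors $q\perp U$. So the matrices $Z_{ab}=e_a^\top Ze_b$, for $Z\in\mathcal K$, satisfy the hypothesis of Lemma 2(ii) at every point.

Let $T=\{N\in\mathrm{Sym}(V):e_a^\top Ne_b=0\text{ for all }a,b\}$. Then $T^\perp=\{X:XU=0\}$, and (B1) reads $\mathcal L+T^\perp=\mathrm{Sym}(V)$. Therefore $\pi$ is injective on $T$. Its image $\pi(T)$ is the orthogonal complement of $\mathcal K$ in $\mathcal L$.

**Step 2: The differential system.** Suppose $F$ is differentiable at $L$ and $L'$, and $\sigma(L)=\sigma(L')$. A common minimizer $\theta$ gives $\nabla F(L)=M(\theta)=\nabla F(L')$. Apply Fubini's theorem in coordinates where $\sigma$ is a projection. It shows that $\nabla F$ agrees almost everywhere with a measurable function of $\sigma$.

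Hence the distributional derivative of $\nabla F$ along any smooth section $Z$ of $\mathcal K$ vanishes. Distributional Hessians are symmetric, so $\langle Z,\mathrm d\nabla F\rangle=0$. By Step 1 there is a $T$-valued 1-form $\mu$ with
$$\mathrm d\nabla F=\pi(\mu),\qquad\text{and therefore}\qquad\pi(\mathrm d\mu)=0 .$$

**Step 3: Solving for the gradient.** For a $\mathrm{Sym}(V)$-valued 1-form $\mu$ with entries $\alpha_{rs}=e_r^\top\mu\,e_s$, the product rule gives
$$e_r^\top(\mathrm d\mu)\,e_s=\mathrm d\alpha_{rs}+\sum_{l=1}^n\big(\omega_{rl}\wedge\alpha_{ls}+\omega_{sl}\wedge\alpha_{lr}\big). \tag{9}$$
Our form has $\alpha_{ab}=0$. For a smooth section $Z$ of $\mathcal K$ we get
$$0=\langle Z,\mathrm d\mu\rangle=2\sum_{i,a,b}Z_{ab}\,\omega_{ai}\wedge\alpha_{bi}.$$
Lemma 2(ii) gives $\alpha_{ai}=\sum_jC_{ij}\omega_{aj}$ for a symmetric matrix $C$ of distributions.

Set $N=\sum_{i,j}C_{ij}e_ie_j^\top$. Then $e_a^\top(\mathrm dN)e_b=0$ and $e_a^\top(\mathrm dN)e_i=\alpha_{ai}$. So the only possibly nonzero entries of $\nu=\mu-\mathrm dN$ are $\beta_{ij}=e_i^\top\nu e_j$.

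By (9) applied to $\nu$, the form $\mathrm d\nu$ is $T$-valued. Also $\pi(\mathrm d\nu)=\pi(\mathrm d\mu)=0$, so $\mathrm d\nu=0$. The $(a,i)$ entry of (9) now reads $\sum_j\omega_{aj}\wedge\beta_{ji}=0$. Lemma 2(i) gives $\nu=0$. Consequently
$$\nabla F=A+\pi(N)\quad\text{for a constant }A\in\mathcal L .$$

**Step 4: Solving for $F$.** Put $F_0=F-\langle A,\cdot\rangle$. By (7),
$$\mathrm dF_0=\langle N,\mathrm dL\rangle=\sum_iC_{ii}\,\mathrm d\lambda_i+2\sum_{i<j}C_{ij}(\lambda_i-\lambda_j)\,\omega_{ji}. \tag{10}$$
Fix $i<j$ and $a$. Choose smooth vector fields $X,Y$ with $\omega_{aj}(X)=1$ and $\omega_{ai}(Y)=1$, and with all other values of the forms (8) on $X$ and $Y$ equal to zero.

Apply $\mathrm d$ to (10) and evaluate on $(X,Y)$. Terms with a differentiated coefficient vanish, because each contains a factor that annihilates both fields. Since $\mathrm d\omega_{rs}=\sum_l\omega_{lr}\wedge\omega_{ls}$, what remains is $2C_{ij}(\lambda_i-\lambda_j)=0$.

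Thus $C$ is diagonal and $\mathrm dF_0=\sum_iC_{ii}\,\mathrm d\lambda_i$. The function $F_0$ is continuous and $\lambda$ is a submersion, so locally
$$F(L)=\langle A,L\rangle+f(\lambda(L)). \tag{11}$$

**Step 5: The matrix $A$ is global.** Suppose (11) holds on an open set with both $A$ and $A'$. Then $\langle A-A',\cdot\rangle$ is constant on the level sets of $\lambda$. The gradient of $\lambda_i$ is $\pi(e_ie_i^\top)$, so $A-A'=\pi(N')$, where $N'=\sum_iz_ie_ie_i^\top$ and the $z_i$ are smooth.

The form $\mathrm dN'$ is $T$-valued and $\pi(\mathrm dN')=0$, so $\mathrm dN'=0$. Its $(a,i)$ entry is $z_i\omega_{ai}$. Hence all $z_i$ vanish and $A=A'$. Since $\Omega$ is connected, one matrix $A$ works throughout.

**Step 6: Individual minimizers.** Let $\theta$ be a minimizer for $L$. The function $J(\theta,\cdot)-F$ is nonnegative and vanishes at $L$. On the level set of $\lambda$ through $L$, it locally equals $\langle M(\theta)-A,\cdot\rangle$ plus a constant. The Lagrange multiplier rule gives $M(\theta)-A=\sum_ic_i\,\pi(e_ie_i^\top)$, which is (3). For $L'$ near $L$ with $\lambda(L')=\lambda(L)$, it follows that
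$$0\le J(\theta,L')-F(L')=\sum_ic_i\big(e_i^\top L'e_i-\lambda_i\big). \tag{12}$$

Since $\sigma$ is a submersion, every frame near $U$ is the eigenvector frame of such an $L'$. We use two kinds of frame.

- For $i<d$, rotate $e_i,e_{i+1}$ in their plane by a small angle $t\ne0$. The right side of (12) is $(c_i-c_{i+1})(\lambda_{i+1}-\lambda_i)\sin^2t$. So $c_i\ge c_{i+1}$.
- Keep $e_1,\dots,e_{d-1}$ and move only the last vector. The right side is $c_d(e_d^\top L'e_d-\lambda_d)$. The bracket is positive, because $e_d$ is orthogonal to the first $d-1$ eigenvectors of $L'$ and is not its $d$-th. So $c_d\ge0$.

If equality holds in either case, then $\theta$ is also a minimizer for $L'$, which has different eigenvectors. This proves (b).

**Step 7: Parts (a) and (c).** By (B1), choose $X_i\in\mathcal L$ with $X_ie_j=\delta_{ij}e_j$. For small $t\in\mathbb R^d$, the environment $L_t=L+\sum_it_iX_i$ has eigenvectors $U$ and eigenvalues $\lambda+t$. Thus $f(\lambda+t)=F_0(L_t)$ is concave in $t$, and (3) gives $f(\lambda+t)\le f(\lambda)+c\cdot t$.

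Shrink the neighborhood so that its eigenvalue vectors lie in an open box $\Lambda$ on which $f$ is concave. For every minimizer of an environment in this neighborhood, $c$ is then a supergradient of $f$ on $\Lambda$. Therefore
$$\psi(\theta)=f(\lambda)-c\cdot\lambda=\max_{x\in\Lambda}\big(f(x)-c\cdot x\big),$$
which proves (a).

Under the first hypothesis of (c), any two of the $L_t$ have a common minimizer. A concave function that meets an affine majorant at two points is affine between them. So $f$ is affine near $\lambda$. Hence $c$ and $\psi(\theta)$ are uniquely determined and locally constant, and therefore constant on $\Omega$.

Under the second hypothesis, $L$ has a common minimizer with each rotated environment in Step 6. Then (12) gives $c_i=c_{i+1}$ for $i<d$. ∎

## B. Proof of Theorem 2

Apply Theorem 1 with $D$ in place of $d$. Fix an orthonormal basis $e_1,\dots,e_n$ of $V$, and let $L_0=\sum_{r=1}^n(1+r\tau)e_re_r^\top$ for a small $\tau>0$. Take a minimizer $\theta$ for $L_0$, with coefficients $c$. Since $\sum_{i\le d}\Delta_i\le c_1$, some $k\le d$ has $\Delta_k\le c_1/d$. Define
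$$L_t=L_0+t\Big(e_ke_k^\top-e_{k+1}e_{k+1}^\top-\tfrac1d\,e_1e_1^\top\Big).$$
As $t$ increases, $\gamma_k$ decreases and reaches zero at some $t_*\le\tau$. All other gaps remain at least $\tau$. For small $\tau$, every $L_t$ with $0\le t<t_*$ is an environment with simple spectrum.

Let $\theta'$ be any minimizer for $L_t$, where $0<t<t_*$, and let $c'$ be its coefficients. Adding the optimality inequalities of $\theta$ and $\theta'$ gives $\langle M(\theta')-M(\theta),L_t-L_0\rangle\le0$. By (3), this says
$$\Delta_k'-c_1'/d\ \le\ \Delta_k-c_1/d\ \le\ 0 .$$
So (5) gives $\kappa\ge d(\lambda_n-\lambda_1)/\gamma_k$ at $L_t$. Therefore
$$\frac{\kappa}{\kappa^*}\ \ge\ \frac{d}{1+(d-1)\gamma_k/\tau}\ \longrightarrow\ d\qquad\text{as }t\to t_* .$$

For $c_i=d-i+1$, Eqn. (5) gives $\kappa=d(\lambda_n-\lambda_1)/\min_{i\le d}\gamma_i\le d\kappa^*$.

Finally, take any fixed strictly decreasing positive coefficients in (2). (Otherwise $\kappa$ is infinite or the minimizers are not the ordered eigenvectors.) Letting only $\gamma_k$ tend to zero makes $\kappa/\kappa^*$ tend to $c_1/\Delta_k$. A uniform bound of $d$ therefore requires $\Delta_k\ge c_1/d$ for every $k$. These $d$ numbers sum to $c_1$, so they are all equal. ∎

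## C. Proof of Theorem 3

Directed environments form an open subset of $\{X:X\mathbf 1=0\}$, and gradients are taken in this space. Let $W(L)$ be the real invariant subspace generated by $\mathbf 1$ and the chosen eigenvectors. It has dimension $d+1$ and depends smoothly on $L$.

Locally, choose a smooth orthonormal basis $e_1,\dots,e_n$ of $V$ whose first $d$ members span $W\cap V$. Define $\omega_{rs}$ and the index ranges as in Appendix A. Conjugating $L$ by small rotations that fix $\mathbf 1$ moves $W\cap V$ in every direction. So the forms $\omega_{ai}$ are linearly independent.

Let $\Pi$ be the orthogonal projection onto $W$. The map $\sigma(L)=(\Pi,L\Pi)$ determines the chosen eigenpairs. A small perturbation $X$ with $X\Pi=0$ leaves $\sigma$ unchanged. Conversely, $\mathrm d\sigma(X)=0$ implies $X\Pi=0$. Hence $\sigma$ has constant rank, and the kernel of its derivative is spanned by the matrices $ve_a^\top$ with $v\in\mathbb R^{\mathcal S}$.

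The argument of Step 2 now gives $(\mathrm d\nabla F)\,e_a=0$ for every $a$. Put $\beta_i=(\mathrm d\nabla F)\,e_i$. Taking the exterior derivative of the preceding identity yields $\sum_i\omega_{ai}\wedge\beta_i=0$. Lemma 2(i), applied to each coordinate, gives $\beta_i=0$.

So $\mathrm d\nabla F=0$, and $F$ is affine on the connected set $\Omega$. If $\theta$ is a minimizer for one environment, then $J(\theta,\cdot)-F$ is a nonnegative affine function that vanishes at an interior point. It therefore vanishes on all of $\Omega$. ∎

## D. Proof of Corollary 2

Suppose the statement fails for a sequence of losses $J_m$ with tolerances $\varepsilon_m\to0$. Their optimal values $F_m$ are concave and uniformly bounded on $\Omega$. After passing to a subsequence, they converge locally uniformly to a function $F_\infty$.

Let $\theta_m$ be an $\varepsilon_m$-minimizer for $L_m$, where $L_m\to L\in\Omega$. The affine function $J_m(\theta_m,\cdot)$ is at least $-1$ on a fixed ball around $L$, and at most $1+\varepsilon_m$ at $L_m$. Its coefficients are therefore bounded. Every subsequential limit is an affine majorant of $F_\infty$ on $\Omega$ that touches it at $L$.

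Define a loss of the form (1) whose parameters are all the affine majorants of $F_\infty$ on $\Omega$. Applying the preceding paragraph to common $\varepsilon_m$-minimizers shows that this loss is $d$-spectral. Let $A$ be the matrix that Theorem 1 gives for it.

By assumption, for each $m$ some $L_m\in K$ and some $\varepsilon_m$-minimizer $\theta_m$ violate the claimed bound with this $A$. Along a subsequence, $L_m$ converges to some $L\in K$, and $J_m(\theta_m,\cdot)$ converges to a minimizer for $L$ of the limiting loss. That minimizer has the form (3). Since the projections $e_ie_i^\top$ depend continuously on $L$, the bound holds for large $m$ in this subsequence, a contradiction. ∎

## E. Proof of Theorem 4

We use two published facts about a graph with at least $k+2$ vertices that is generically globally rigid in $\mathbb R^k$.

- A generic drawing $Y$ is infinitesimally rigid. That is, $w\mapsto L(w)Y$ has rank $k|\mathcal S|-k(k+1)/2$ (Asimow and Roth, 1978).
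- For a generic drawing, some $L(w)$ has kernel in $\mathbb R^{\mathcal S}$ spanned by $\mathbf 1$ and the columns of $Y$ (Gortler et al., 2010).

After centering $Y$, these are (B1) and (B2). So $V$ contains a braced subspace of dimension $k=d+1$.

We must pass from this one subspace to the lowest eigenspace of almost every environment. The following lemma allows us to do so by analytic continuation.

**Lemma 3.** *For a connected graph, the set of $w\in\mathbb C^E$ for which $L(w)$ has simple spectrum on $V\otimes\mathbb C$ is nonempty. Loops in this set induce every permutation of the $n$ eigenvalues.*

*Proof.* Setting weights to zero reduces the claim to a spanning tree. We use induction on $n$, the case $n=1$ being trivial.

Give a leaf edge weight zero. The spectrum then consists of $0$ and the spectrum of the smaller tree, which is generically simple and nonzero. This proves nonemptiness. By induction, loops induce every permutation of $n-1$ of the eigenvalues while fixing the remaining one.

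It remains to show that the action is transitive. This holds if $\chi(x,w)=\det(xI-L(w)|_V)$ is irreducible over $\mathbb C$. The polynomial $\chi$ is homogeneous, monic in $x$, and of degree exactly one in each weight. In a nontrivial factorization, each weight would therefore occur in exactly one of the two factors. Each factor would contain some weight, since $\chi(0,w)\not\equiv0$.

By connectivity, two adjacent edges would have weights $y,z$ in different factors. Set the other weights to zero. Since the trace is $2y+2z$, the factorization would give $\chi=x^{n-2}(x-2y)(x-2z)$. Direct computation gives
$$\chi=x^{n-2}\big(x^2-2(y+z)x+3yz\big),$$
a contradiction. ∎

*Proof of Theorem 4.* Openness follows from Lemma 1 and the continuity of simple eigenvectors.

Let $\mathcal Y$ be the set of pairs consisting of a complex matrix $L(w)$ with simple spectrum and an ordering of its eigenvalues. It is a covering space of the complement of a complex hypersurface. By Lemma 3 it is a connected complex manifold. The spectral projections $\Pi_1,\dots,\Pi_n$ are holomorphic on it.

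Let $Y_0=(y_1,\dots,y_k)$ be an orthonormal basis of a braced subspace $W$, and let $p$ be the polynomial of Lemma 1. Consider the holomorphic function
$$\Phi=p(\Pi_1v_1,\dots,\Pi_kv_k)\qquad\text{on }\mathcal Y\times(V\otimes\mathbb C)^k .$$

We first show that $\Phi\not\equiv0$. By (B1), some $X\in\mathcal L$ satisfies $Xy_i=i\,y_i$ for $i\le k$. By (B2), some $Z\in\mathcal L$ vanishes on $W$ and is invertible on $W^\perp$. For large $t$, the numbers $1,\dots,k$ are simple eigenvalues of $X+tZ$. Perturb this matrix slightly to make its whole spectrum simple, and list these $k$ eigenvalues first. With $v_i=y_i$, the value of $\Phi$ is close to $p(Y_0)\ne0$.

By the identity theorem, $\Phi$ vanishes identically on no open set. Now take a real environment with simple spectrum, and order its eigenvalues increasingly. This ordering extends holomorphically to a complex neighborhood. A nonzero holomorphic function cannot vanish on an open set of real points. So for some real $v_1,\dots,v_k$, the function $\Phi$ is a nonzero real-analytic function on a ball of environments around the given one.

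Its zero set has measure zero. Outside that set, $(\Pi_1v_1,\dots,\Pi_kv_k)$ is a basis of $\mathrm{span}(e_1,\dots,e_{d+1})$, and Lemma 1 shows that this subspace is braced. Finally, by Lemma 3, the environments with a repeated eigenvalue lie in the zero set of a nonzero polynomial. Hence almost every environment is $d$-rigid. ∎
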